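# On the Optimality of Edge Independent Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a graph generative model need dependence between its edges? Chanpuriya, Musco, Sotiropoulos and Tsourakakis showed that an edge independent model can produce many triangles only if its samples overlap heavily. They asked what correlations would avoid this when overlap is maximized over relabelings of the vertices. We answer the question for each target network of growing average degree, with all subgraph densities matched at once. The least overlap of an edge independent model is exactly $s$, the fraction of the target's squared Frobenius norm kept by a truncated SVD. Let $h$ be the part of $s$ that fits inside disjoint communities of size comparable to the average degree. Arbitrary dependence lowers the least overlap by an amount between $(s-h)/2$ and $2(s-h)$. Hence dependence is of no use precisely when the network splits into such communities with few 4-cycles among the crossing edges. This holds for standard block, geometric and small-world networks. When communities overlap, dependence can win by an arbitrarily large factor.

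## 1 Introduction

A graph generative model should reproduce the statistics of a target network without memorizing it. Many models are *edge independent*: given a symmetric $P\in[0,1]^{n\times n}$ with zero diagonal, $\mathcal G(P)$ includes each edge $xy$ independently with probability $P_{xy}$. Chanpuriya et al. [1] measure memorization by overlap.

**Definition 1 (Overlap).** Let $H_1,H_2$ be independent samples from a distribution on $n$-vertex graphs, and let $V=\mathbb E|E(H_1)|$. The *overlap* and *aligned overlap* are
$$Ov=\frac{\mathbb E|E(H_1)\cap E(H_2)|}{V},\qquad Ov^*=\frac{\mathbb E\max_{\pi}|E(H_1)\cap \pi E(H_2)|}{V},$$
where $\pi$ ranges over permutations of the vertices. We write $Ov(P)$ for the overlap of $\mathcal G(P)$.

A footnote of [1] proposes the aligned version for dependent models. It is needed because a random relabeling of one memorized sparse graph has $Ov$ near zero.

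The main theorem of [1] bounds the expected number of triangles of $\mathcal G(P)$ by $O((Ov(P)\cdot V)^{3/2})$. This suggests moving to dependent models, and [1] leaves open what they gain. We ask:

> *How much must a model memorize in order to reproduce the subgraph statistics of a given network, and how much of that is caused by edge independence?*

A *target* is a sequence of $n$-vertex graphs $G$ with average degree $d\to\infty$ and maximum degree at most $Dd$, for a constant $D$. The degree may grow arbitrarily slowly. Appendix A allows heavy-tailed degrees. Following Frenkel [5], the density of a connected graph $F$ in an $n$-vertex graph $H$ is
$$t(F,H)=\frac{\hom(F,H)}{n\,d^{\,v(F)-1}}.$$
Degree moments, clustering coefficients and cycle counts are all expressed by these numbers. Passing to a subsequence, we assume that each $t(F,G)$ has a limit $t(F)$, that $n/d$ converges in $[1,\infty]$, and that the limits over $n$ in Definition 3 exist.

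**Definition 2 (Faithful Model).** A sequence of distributions on $n$-vertex graphs $H$ is *faithful* if $V\sim nd/2$ and $t(F,H)\to t(F)$ in probability for every connected $F$.

### 1.1 The Least Overlap of Edge Independent Models

Let $A$ be the adjacency matrix of $G$. Let $A_\varepsilon$ be its truncated SVD, which keeps the eigenvalues of magnitude above $\varepsilon d$. A *$K$-partition* $\mathcal S$ divides the vertices into parts of at most $Kd$ vertices. For a matrix $M$, let $M_{\mathcal S}$ keep the entries within parts and zero the rest.

**Definition 3 (Spectral Weight and Community Weight).** With $\varepsilon$ rational and $K$ an integer,
$$s=\lim_{\varepsilon\to0}\lim_n\frac{\|A_\varepsilon\|_F^2}{nd},\qquad h=\lim_{\varepsilon\to0}\ \sup_K\ \lim_n\ \max_{K\text{-partitions }\mathcal S}\frac{\|(A_\varepsilon)_{\mathcal S}\|_F^2}{nd}.$$

The outer limits exist by Lemma 5 below, and $0\le h\le s\le1$.

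**Theorem 1 (Edge Independent Models).** *Every faithful edge independent model has $\liminf Ov(P)\ge s$. Some faithful edge independent model has $Ov(P)\to s$. If $d^2/\log n\to\infty$, this model also has $Ov^*\to s$.*

For example, take a block model with a growing number of equal communities. Suppose that they have constant internal density $p$ and contain a constant fraction $\mu$ of the edges. Then $s=h=\mu p$. The triangle bound of [1] gives only an overlap of order $(d/n)^{1/3}$, which tends to zero.

### 1.2 The Least Overlap of Arbitrary Models

Let $\mathrm{Opt}$ be the infimum of $\limsup Ov^*$ over all faithful models, with no restriction on dependence or computation.

**Theorem 2 (Main Result: Arbitrary Models).** *For every target, reading $0/0$ as $0$,*
$$\frac{sh}{2s-h}\le \mathrm{Opt}\le\sqrt{sh},\qquad\text{and hence}\qquad \frac{s-h}{2}\le s-\mathrm{Opt}\le 2(s-h).$$
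*If $s=1$, the upper bound on $\mathrm{Opt}$ improves to $h$.*

The lower bound holds for any two graph sequences with the target's limiting densities. It therefore also bounds the overlap of a sample with the training graph.

Call the target *separable* if for every $\beta>0$ there is a $K$ with the following property. For large $n$, some $K$-partition has at most $\beta nd^3$ four-cycles consisting entirely of edges between parts.

**Corollary 3 (When Dependence Helps).** *$\mathrm{Opt}=s$ if and only if the target is separable.*

Dense graphs are separable, as is the block model above. So are ring lattices and random geometric graphs of fixed dimension, by cutting space into boxes. They remain separable after adding uniformly random shortcuts. On these targets, no faithful autoregressive, diffusion or latent variable model has aligned overlap below the edge independent optimum.

Networks in which every vertex belongs to $r$ communities behave differently.

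**Theorem 4 (Tightness).** *For each integer $r\ge2$ there are two targets with $s=1$ and $\mathrm{Opt}=1/(2r-1)$. One has $h=1/r$, and attains the lower bound of Theorem 2. The other has $h=1/(2r-1)$, and attains the upper bound for $s=1$.*

### 1.3 Related Work

**Existing impossibility results.** Seshadhri et al. [4] bound triangle counts in low-rank edge independent models. The sequel [2] to [1] bounds triangles and cycles in node independent and fully dependent models, and Bu et al. [3] build dependent models with high clustering and low overlap. Both use the unaligned overlap, under which dependence helps greatly. Our results concern aligned overlap, all subgraph densities, and each individual target. Aligned overlap has been computed for particular ensembles, including Erdős–Rényi graphs [14]. Triangle-dense graphs are known to contain disjoint dense clusters [15, 16], but those decompositions lose factors that we cannot afford.

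**Graph limits.** Subgraph densities determine a dense graph up to small cut distance [6]. They determine a hyperfinite graph of bounded degree up to few edits (Newman and Sohler [8]; see also Elek [9]). Our lower bound is an analogue for all growing degrees, and it allows a constant fraction of the edges to form an expander. In this range neighborhoods no longer have finitely many types.

We borrow several ideas. Transferring a partition through a fractional one is due to Schramm [10] and Lovász [11]. The rounding is that of Kleinberg and Tardos [12]. Solving packing programs locally is familiar from distributed computing [13]. Comparing a graph with many copies of a smaller one having similar statistics is a known device in bounded degree, resting on an observation of Alon (see [17]).

## 2 Impossibility Results

We begin with notation and a decomposition used in all of the proofs.

Give each vertex mass $1/d$. Thus $\int dx$ means $\frac1d\sum_x$, $|S|$ is the mass of $S$, and the total mass is $N=n/d$. For a function $\phi$ of one or more vertices, let $[\phi]=\frac1N\int\phi$. Matrices act as integral operators, so from now on the eigenvalues of $M$ are those of the matrix $M/d$.

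With $\circ$ the entrywise product, put $\langle M,M'\rangle=[M\circ M']$ and $\|M\|_2^2=\langle M,M\rangle=\|M\|_F^2/(nd)$. Let $\|M\|_*$ and $\|M\|_4^4$ be $1/N$ times the sum of the singular values and of their fourth powers, respectively. Define
$$\|M\|_\flat=\inf\{\|X\|_{op}+\|Y\|_2: M=X+Y\}.$$
Duality, and splitting the singular values at $\|M\|_4$, give
$$|\langle M,\Gamma\rangle|\le\|M\|_\flat\max(\|\Gamma\|_*,\|\Gamma\|_2),\qquad \|M\|_\flat\le2\|M\|_4.\tag{1}$$
The map $M\mapsto M_{\mathcal S}$ increases none of these norms, since it averages conjugations by diagonal sign matrices. The same is true for a family of disjoint sets that does not cover every vertex.

A sequence of matrices $\Gamma$ is *factorable* if $\Gamma(x,y)=a_x\cdot b_y$ for vectors of uniformly bounded length. Sums and entrywise products of factorable matrices are factorable. They satisfy $\|\Gamma\|_*=O(1)$ and, by Schur's inequality, $\|\Gamma\circ X\|_{op}=O(\|X\|_{op})$.

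A *replica* is a sequence of $n$-vertex graphs $H$ with maximum degree at most $2Dd$ and $t(F,H)\to t(F)$ for all connected $F$. The target is a replica. For a replica with adjacency matrix $A$, put
$$\chi_j(\lambda)=1-\big(1-\lambda^2/4D^2\big)^j,\qquad L_j=A\,\chi_j(A).$$
Implied constants may depend on fixed parameters such as $j$, but never on $n$.

**Lemma 5 (Signal and Noise).** *There are numbers $s_j\uparrow s$ and $\beta_j\to0$ such that, for every replica:*

*(a) $L_j$ is factorable, $\sup_x\int|L_j(x,y)|dy=O(1)$, and $\langle L_j,A\rangle\ge\|L_j\|_2^2\to s_j$.*

*(b) $A=L_j+X+Y$, where $\|X\|_{op}\to0$ and $\limsup\|Y\|_2\le\beta_j$.*

*(c) For the target, $\sup_K\limsup_n\max_{\mathcal S}\|(L_j)_{\mathcal S}\|_2$ is within $\beta_j$ of $\sqrt h$, where $\mathcal S$ ranges over $K$-partitions. The same holds with $\liminf_n$.*

*Proof.* The measure $\frac1N\sum_i\lambda_i^2\delta_{\lambda_i}$ on $[-2D,2D]$ has $k$-th moment $t(C_{k+2},H)$, where $C_2$ is an edge. It therefore converges weakly to a probability measure $\xi$ common to all replicas (compare [5, Lemma 2.2]). We have $s=\xi(\{\lambda\ne0\})$. Set
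$$s_j=\int\chi_j^2\,d\xi,\qquad \beta_j^2=\int_{\lambda\neq0}(1-\chi_j)^2\,d\xi.$$
Part (a) follows from $0\le\chi_j\le1$ and from $L_j=A\,p(A)\,A$ for a polynomial $p$. For (b), take $X=A-L_i$ and $Y=L_i-L_j$, where $i\to\infty$ slowly with $n$. Finally, $\limsup_{\varepsilon\to0}\limsup_n\|A_\varepsilon-L_j\|_2\le\beta_j$. Since $j$ is arbitrary, the limit defining $h$ exists, and (c) follows. ∎

If $\Gamma$ is factorable, $\|\Gamma\|_2=O(1)$ and $\|A-\Gamma\|_\flat\to0$, then
$$s=\lim\|\Gamma\|_2^2.\tag{2}$$
Indeed, $\|L_j\|_2^2\le\langle L_j,\Gamma\rangle+o(1)$, while $\|\Gamma\|_2^2=\langle\Gamma,A\rangle+o(1)\le\|\Gamma\|_2(\|L_j\|_2+\beta_j)+o(1)$.

**Lemma 6 (Trimming and Sampling).**

*(a) Suppose $t(F,H)\to t(F)$ for all connected $F$. Then only $o(n)$ vertices have degree above $3Dd/2$. Deleting the edges at any $o(n)$ vertices preserves the limits.*

*(b) Suppose $P$ has bounded row integrals and $H\sim\mathcal G(P)$. Then $\mathbb E\|A_H-P\|_4^4=O(1/d)$, and $t(F,H)-t(F,P)\to0$ in probability, where $t(F,P)$ is the weighted density.*

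*Proof.* (a) The $k$-th moment of $\deg/d$ is a star density, whose limit is at most $D^k$. Markov's inequality with $k\to\infty$ gives the first claim. For the second, consider homomorphisms that send a given vertex of $F$ into the exceptional set. By Cauchy–Schwarz they contribute at most $(o(1)\,t(F',H))^{1/2}$, where $F'$ is two copies of $F$ glued at that vertex.

(b) Only closed 4-walks that repeat each of their edges contribute to the first expectation. Their total weight is $O(nd^2)$, against a normalization of $nd^3$. For the second claim, non-injective maps contribute $O(1/d)$ in expectation. Two injective copies of $F$ are independent unless they share an edge, so the injective density has variance $O(1/(nd))$. ∎

A faithful model has sets of outcomes of probability $1-o(1)$ on which every density converges uniformly. By Lemma 6(a), any sequence of such outcomes becomes a replica after trimming.

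### 2.1 Edge Independent Models

**Theorem 1 (Lower Bound).** *If $\mathcal G(P)$ is faithful, then $\liminf Ov(P)\ge s$.*

*Proof.* A vertex of expected degree above $2Dd$ has degree above $3Dd/2$ with probability $1-o(1)$. By Lemma 6(a), there are $o(n)$ such vertices. Apply Lemma 6(b) to the others, and then restrict further to the set $U$ of those whose actual degree is at most $2Dd$. Restriction does not increase $\|\cdot\|_4$.

We can thus fix outcomes for which $H[U]$, padded with isolated vertices, is a replica with adjacency matrix $A$ satisfying $\|A-P[U]\|_4\to0$. By (1),
$$\|L_j\|_2^2\le\langle L_j,A\rangle\le\|L_j\|_2\|P\|_2+o(1).$$
Since $Ov(P)=(1+o(1))\|P\|_2^2$, we obtain $\liminf Ov(P)\ge s_j$ for every $j$. ∎

### 2.2 Arbitrary Models

Write $\mathrm{com}(H,H')=\frac2{nd}\max_\pi|E(H)\cap\pi E(H')|$. We will cut any two replicas into small pieces with the same statistics, and then align the pieces. We treat the alignment first. For any graph $F$, connected or not, let $w(F,T)=\hom(F,T)/d^{v(F)}$.

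**Lemma 7 (Aligning Pieces).** *Let $H,H'$ be replicas with families $\mathcal T,\mathcal T'$, each consisting of $O(N)$ disjoint sets of mass $O(1)$. Suppose that for every $F$,*
$$\frac1N\sum_{T\in\mathcal T}w(F,H[T])-\frac1N\sum_{T\in\mathcal T'}w(F,H'[T])\to0.$$
*Then $\sqrt{\mathrm{com}(H,H')}\ge\|(L_j)_{\mathcal T}\|_2-\beta_j-o(1)$, where $L_j$ is computed in $H$.*

*Proof.* Represent a piece by the vector $(w(F,T))_F$ in a compact product of intervals, equipped with a metric. The product of two coordinates is the coordinate of the disjoint union. By Stone–Weierstrass, the coordinates and constants therefore span a dense set of continuous functions on the closure of these vectors.

Pad the families with empty sets to a common cardinality $\Theta(N)$. Their empirical distributions then have Wasserstein distance $o(1)$. So the pieces can be paired with average distance $o(1)$.

For $\delta>0$, let $e_\delta(T)=\sum_i(|\lambda_i(T)|-\delta)_+^2$. This is the squared Hilbert–Schmidt distance from the adjacency operator of $T$ to the operators of norm at most $\delta$. We claim that two pieces at distance $o(1)$ can be aligned to share at least $(e_\delta(T)-o(1))d^2/2$ edges.

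By compactness, assume that both pieces converge to the same point, with limiting mass $a$. If $a=0$, then $e_\delta(T)\to0$. Otherwise they converge, as dense graphs, to the same graphon $W$. A graph sequence of growing order that converges to $W$ can be labeled so as to converge to $W$ in cut norm [7, Chapter 11], and hence in operator norm. Thus $\limsup e_\delta(T)\le a^2\|W\|_{L^2}^2$.

Now divide $[0,1]$ into $k$ equal intervals. Discard $o(d)$ vertices, and match the two pieces uniformly at random within each interval. The expected number of shared edges is $(a^2\|W_k\|_{L^2}^2+o(1))d^2/2$, where $W_k$ is the block average of $W$. Letting $k\to\infty$ proves the claim.

Summing over the pairs gives $A_{\mathcal T}=X'+Y'$ with $\|X'\|_{op}\le\delta$ and $\|Y'\|_2^2\le\mathrm{com}(H,H')+o(1)$. With $L=L_j$, Lemma 5(b) yields
$$\|L_{\mathcal T}\|_2^2\le\langle L_{\mathcal T},A_{\mathcal T}\rangle+\beta_j\|L_{\mathcal T}\|_2+o(1)\le\|L_{\mathcal T}\|_2\big(\sqrt{\mathrm{com}(H,H')}+\beta_j\big)+\delta\|L\|_*+o(1).$$
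Let $\delta\to0$. ∎

**Local functions.** A good partition of the target may use information that subgraph densities do not see. We will replace it by a rule written in terms of those densities.

A *pattern* is a finite graph with distinguished root vertices, at least one in each component. It defines a function of the roots: multiply $A$ over its edges and integrate out the other vertices. We regard patterns as defined simultaneously on all graphs of maximum degree at most $2Dd$, for all $d$.

A function is *local* if it is a uniform limit of linear combinations of patterns. A function $\phi$ is *confined* if $|\phi-\phi_i|\le R/i$ for all $i$, where the $\phi_i$ are linear combinations of connected patterns and $R$ is a fixed finite sum of connected patterns. The following facts hold.

1. Confined functions are local. Local functions are bounded, and a continuous function of finitely many local functions is local.
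2. A confined function times a local function of the same variables is confined. So is the product of two confined functions that share a variable.
3. Let $x,y,x'$ be tuples, with $x$ nonempty. If $\phi(x,y)$ is confined and $\psi(x,y,x')$ is local, then $\int\phi\psi\,dy$ is local. It is confined when $x'$ is empty.
4. If $\phi$ is confined, then $[\phi]$ has the same limit along all replicas.

For patterns, multiplication glues roots, and parallel edges can be merged because $A$ is binary. Integration turns roots into ordinary vertices. The general statements follow by Weierstrass approximation and the bound $\sup_x\int R(x,y)\,dy=O(1)$.

Fix $j$, and let $Q=L_j\circ L_j$. This kernel is nonnegative and confined. Let $q\ge1$ bound its entries and row integrals.

Below, a *seed* $z$ consists of an index from a finite set and a tuple $(z_1,\dots,z_\ell)$ of vertices. Integration over seeds includes summation over the index.

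**Lemma 8 (A Local Fractional Partition).** *Suppose the target has $K$-partitions $\mathcal S$ with $\liminf[Q_{\mathcal S}]\ge g$, and let $0<\beta<1$. There are confined functions $\nu(z)\ge0$ and $b(x,y)\in[0,1]$, and a function $f(z,x)\in[0,b(z_1,x)]$ equal to $b(z_1,x)$ times a local function, such that the confined functions*
$$M_k(x_1,\dots,x_k)=\int\nu(z)\prod_{i=1}^k f(z,x_i)\,dz$$
*satisfy $M_1\le1$ and $\lim[Q\circ M_2]\ge g-5\beta$ on every replica.*

*Proof. Step 1: make the parts well connected.* Put $\gamma=\beta/K$. Split a part $S$ whenever some $U\subset S$ satisfies
$$\int_{U\times(S\setminus U)}Q<\gamma\,|U|\,|S\setminus U|.$$
Each pair of vertices is separated at most once, so $[Q_{\mathcal S}]$ drops by at most $\gamma K=\beta$. Then discard the parts of mass below $\kappa=\beta/q$, which loses at most another $\beta$.

Let $S$ be a remaining part, and let $U\subset S$ have mass $0<|U|\le\frac23|S|$. By averaging, the vertices $y\in S\setminus U$ with $\int_UQ(y,x)dx\ge\gamma|U|/2$ have mass at least $\alpha=\gamma\kappa/(6q)$.

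For large $n$, taking $U=\{x\}$ shows that $Q(x,\cdot)\ge\gamma/2$ on a subset of $S$ of mass at least $\alpha$. Each application of $I+Q$ extends a positive constant lower bound to a further mass $\alpha$, until more than two thirds of $S$ is covered. So for $E=Q(I+Q)^{\lceil K/\alpha\rceil}$, there is a constant $\eta>0$ with $E^2\ge\eta$ on $S\times S$.

Put $b=E^2/\max(E^2,\eta)$, with the maximum and quotient taken entrywise. Then $b$ is confined and equals $1$ on each $S\times S$. Let $B$ bound its row integrals.

*Step 2: a concave program.* Fix a large $\ell$. Use seeds $z=(\mu,z_1,\dots,z_\ell)$ with $\mu\in\{1/\ell,2/\ell,\dots,K\}$. Put
$$\rho(z)=\kappa^{-\ell}\prod_{i\ge2}b(z_1,z_i),\qquad b_z=b(z_1,\cdot),\qquad \phi_z=\frac\mu\ell\sum_{i}Q(z_i,\cdot).$$
If $z$ is a random sample from a part $S$ of mass about $\mu$, then $\phi_z$ estimates $Q1_S$.

The variables of the program are $u(z),v(z,x)\in[0,1]$. Write $a_z(x)=b_z(x)v(z,x)$ and $c(x)=\int\rho(z)a_z(x)\,dz$. With $C=(K+1)q$, define the concave functional
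$$\Psi(u,v)=[\rho\,a_z\phi_z]-\big[\rho\,b_z\,|Qa_z-u\phi_z|\big]-C\,[\rho\,b_z(v-u)_+]-2q\,[(c-1)_+].$$
The first three brackets integrate over $(z,x)$, and the last over $x$.

On the target, set $u(z)=(\kappa/|S|)^\ell$ and $v(z,\cdot)=u(z)1_S$ when all the $z_i$ lie in one part $S$ and $\mu=\lceil\ell|S|\rceil/\ell$. Set both to zero otherwise. Then $\rho u$ is the uniform probability density on each $S^\ell$, and the last two terms of $\Psi$ vanish.

Under this density, conditionally on $z_1$, we have $\mathbb E|Q1_S(y)-\phi_z(y)|=O(\ell^{-1/2})$ uniformly in $y$. There are at most $N/\kappa$ parts, and $\int b_z\le B$. For $\ell$ large, it follows that $\Psi\ge g-3\beta-o(1)$.

*Step 3: solve the program locally.* Replace $|\cdot|$ and $(\cdot)_+$ by uniformly close functions $\sigma_1$ and $\sigma_2$ that are convex, 1-Lipschitz and continuously differentiable. This changes $\Psi$ arbitrarily little, because $[\rho b_z]=O(1)$.

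Use the inner product $[\rho uu']+[\rho b_zvv']$, and abbreviate $\theta_z=b_z\,\sigma_1'(Qa_z-u\phi_z)$. The gradient is
$$\nabla_u=\int\theta_z\phi_z\,dx+C\int b_z\,\sigma_2'(v-u)\,dx,\qquad \nabla_v=\phi_z-Q\theta_z-C\sigma_2'(v-u)-2q\,\sigma_2'(c-1).$$
It is bounded, and it is local whenever $u$ and $v$ are. Projection onto the feasible set is pointwise clipping, which also preserves locality.

The feasible set has bounded diameter. So $p$ steps of projected gradient ascent from zero, with step size $p^{-1/2}$, give an averaged iterate within $O(p^{-1/2})$ of the maximum, uniformly over graphs. A large constant $p$ produces local $u,v$ with $\Psi\ge g-4\beta-o(1)$ on the target.

*Step 4: enforce the constraints.* Replace $v$ by $\min(u,v)$. This does not decrease $\Psi$, since its first two terms together are $C$-Lipschitz in $v$ for the norm $[\rho b_z|\cdot|]$.

For small $\delta>0$, put $\nu=\rho(u+\delta)$ and $\tilde f_z=a_z/(u+\delta)\le b_z$. Then
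$$(u+\delta)\int\tilde f_z\,Q\tilde f_z=\int \tilde f_z\,Qa_z\ge\int a_z\phi_z-\int b_z|Qa_z-u\phi_z|-\delta KqB.$$
Finally let $f(z,x)=\tilde f_z(x)/\max(1,c(x))$. This makes $M_1\le1$, and lowers $[Q\circ M_2]$ by at most $2q[(c-1)_+]$. Thus $[Q\circ M_2]\ge\Psi-O(\delta)$ on the target. Take $\delta$ small. By fact 4, the limit is the same on every replica. ∎

**Theorem 2 (Lower Bound).** *Any two replicas satisfy $\liminf\mathrm{com}(H,H')\ge sh/(2s-h)$. Every faithful model satisfies the same bound on $\liminf Ov^*$.*

*Proof.* The second statement follows from the first, since trimming only deletes edges. If $N$ is bounded, apply Lemma 7 with the whole vertex set as the only piece. This gives $\liminf\mathrm{com}\ge s$, which suffices. So assume $N\to\infty$ and $h>0$.

Take $\nu,f$ from Lemma 8 and run the following process in each replica. During the time interval $[0,\tau]$, seeds arrive as a Poisson process of intensity $\nu(z)\,dz\,dt$. Each seed proposes a set containing each vertex $x$ independently with probability $f(z,x)$. Proposals of mass above $B+1$ are discarded. Every vertex joins the first remaining proposal that contains it, if there is one. This gives a family $\mathcal T$ of disjoint sets, with $O(N)$ members with high probability.

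By Chebyshev's inequality, a proposal is discarded with probability $O(1/d)$, even after conditioning on the membership of $k$ given vertices. Distinct vertices $x_1,\dots,x_k$ land in one piece exactly when the first proposal meeting them contains all of them. This has probability
$$M_k\Big(\int_0^\tau e^{-t\Lambda_k}\,dt+O(1/d)\Big),\qquad \Lambda_k=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}M_{|I|}(x_I).\tag{3}$$
The main term is confined, and tuples with repeated vertices contribute $O(1/d)$ to our averages. By fact 4, the expectation of $\frac1N\sum_Tw(F,H[T])$ has the same limit in both replicas.

Adding one proposal moves a mass of at most $B+1$. It therefore changes this statistic, and also $[Q_{\mathcal T}]$, by $O(1/N)$. The Poisson Poincaré inequality bounds a variance by the expected squared effect of adding one point, integrated against the intensity [18, Chapter 18]. The total intensity is $O(N)$, so all these variances are $O(1/N)$. A diagonal choice gives outcomes that satisfy the hypothesis of Lemma 7, with $[Q_{\mathcal T}]$ within $o(1)$ of its mean.

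Since $M_1\le1$, we have $M_2\le1$ and $\Lambda_2\le2-M_2$. By (3) and Jensen's inequality,
$$\|(L_j)_{\mathcal T}\|_2^2=[Q_{\mathcal T}]\ge(1-e^{-\tau})\Big[Q\circ\frac{M_2}{2-M_2}\Big]-o(1)\ge(1-e^{-\tau})\frac{s_j(g-5\beta)}{2s_j-(g-5\beta)}-o(1).$$
By Lemma 5(c), for large $j$ we may choose $K$ so that $g$ is arbitrarily close to $(\sqrt h-\beta_j)^2$. Apply Lemma 7, let $\beta\to0$ and $\tau\to\infty$, and then let $j\to\infty$. ∎

## 3 Models with Low Overlap

### 3.1 An Optimal Edge Independent Model

Our model uses a spectral approximation on pairs where the signal is large, and a block model on the other pairs. The next lemma explains why this is enough: edges on cycles see only the signal, and bridges see only finitely many vertex statistics. Here $A$ is the target's adjacency matrix.

**Lemma 9 (Counting).** *Let $P$ be symmetric, with entries in $[0,1]$ and bounded row integrals. Suppose $\|A-P\|_\flat\to0$, and $[|(A-P)\phi|]\to0$ for every one-root pattern $\phi$ evaluated in $A$. Then $t(F,P)\to t(F)$ for all connected $F$.*

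*Proof.* Let $\phi_F^M$ be the one-root pattern $F$ evaluated in $M$. We prove $[|\phi_F^A-\phi_F^P|]\to0$ by induction on $v(F)$.

Let $F_0$ be the 2-edge-connected component of the root, possibly a single vertex. Each bridge leaving $F_0$ contributes a vertex factor $M\phi_{F'}^M$, with $F'$ smaller than $F$. By induction and the hypothesis, $[|A\phi^A_{F'}-P\phi^P_{F'}|]\to0$. We may therefore use the same bounded vertex factors for $A$ and $P$.

Test against an arbitrary sign function of the root, and change the edges of $F_0$ from $A$ to $P$ one at a time. Changing $xy$ costs $\langle A-P,\Gamma\rangle$, where $\Gamma(x,y)$ is the integral of all other factors.

A component of $F_0-\{x,y\}$ adjacent to only one of $x,y$ contributes a bounded function of that vertex. A component adjacent to both contributes $\int c(z)a_x(z)b_y(z)\,dz$, where $a_x,b_y\in[0,1]$ collect its edges to $x$ and $y$. Connectivity gives $\int|c|a_x^2=O(1)$ and $\int|c|b_y^2=O(1)$. Hence $\Gamma$ is factorable.

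Also $[|\Gamma|]=O(1)$, because $F_0$ stays connected without $xy$. So $\|\Gamma\|_2=O(1)$, and (1) shows that the cost is $o(1)$. ∎

Let $\mathrm{clip}$ denote entrywise projection onto $[0,1]$.

**Lemma 10 (Clipping).** *$\limsup\|L_j-\mathrm{clip}(L_j)\|_2\le\beta_j$.*

*Proof.* Write $L=L_j$ and $\psi(t)=t-\mathrm{clip}(t)$. In this proof functions act entrywise. Since $A$ has entries in $[0,1]$, we have $\|\psi(L)\|_2^2\le\langle\psi(L),L-A\rangle$.

Fix $\delta>0$. Approximating $\psi'$ in $L^2$ and integrating gives a polynomial $p$ with $|\psi(t)-p(t)|\le\delta|t|^{1/2}$ on the range of $L$. Then $p(L)$ is factorable, and $\|\psi(L)-p(L)\|_2^2\le\delta^2[|L|]$.

Take $X,Y$ from Lemma 5(b). Since $\|X\|_2=O(1)$ and $\delta$ is arbitrary, $\langle\psi(L),X\rangle\to0$. The term from $Y$ is at most $(\beta_j+o(1))\|\psi(L)\|_2$. ∎

**Theorem 1 (Upper Bound).** *Some faithful $\mathcal G(P)$ has $Ov(P)\to s$. It has $Ov^*\to s$ if $d^2/\log n\to\infty$.*

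*Proof.* Fix $\beta\in(0,1)$ and a finite set $\Phi$ of one-root patterns containing the constant $1$. We will choose integers $j,m,i$, in that order. With $Q=L_j\circ L_j$ and $q$ as before, put
$$J(x,y)=1-(1-Q(x,y)/q)^m,\qquad W=J\circ\mathrm{clip}(L_i),\qquad Z=(1-J)\circ A.$$
The mask $J$ is factorable, has entries in $[0,1]$, and satisfies $\|J\|_2=O(1)$.

Color each vertex by the values of $\phi$ and $Z\phi$ for all $\phi\in\Phi$, rounded down to multiples of $\beta$. The number of colors is at most some $p$ depending only on $\Phi,\beta,D$. Let $\Pi$ average over color classes, and define
$$P_0=W+\Pi Z\Pi.$$

*The block part.* We have
$$\|(1-J)\circ L_j\|_2^2\le[|L_j|]\sup_{t^2\le q}|t|(1-t^2/q)^{2m},$$
which tends to zero as $m\to\infty$. Lemma 5(b) and Schur's inequality give $\limsup_n\|Z\|_\flat\le\beta_j+o_m(1)$. The matrix $\Pi Z\Pi$ has rank at most $p$, so (1) gives
$$\|\Pi Z\Pi\|_2^2=\langle Z,\Pi Z\Pi\rangle\le pD\|Z\|_\flat.$$
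Choose $j,m$ so that $\|Z\|_\flat$ and $\|\Pi Z\Pi\|_2$ are eventually at most $\beta$. The coloring ensures that $|\Pi Z\Pi\phi-Z\phi|\le(D+1)\beta$ for $\phi\in\Phi$.

*The spectral part.* By Lemmas 5(b) and 10, $W-J\circ A=J\circ E-J\circ X$, where $\limsup\|E\|_2\le2\beta_i$ and $\|J\circ X\|_{op}\to0$. Moreover, $[|J\circ E|]\le\|J\|_2\|E\|_2$. For $i$ large, we therefore eventually have
$$\|P_0-A\|_\flat\le3\beta,\qquad [|(P_0-A)\phi|]\le(D+2)\beta\ \ (\phi\in\Phi),\qquad \|P_0\|_2\le\sqrt s+2\beta.$$

*Valid probabilities.* Obtain $P$ from $P_0$ in three steps.

- Cap the entries at $1$. This removes at most $W\circ\Pi Z\Pi$, and $[W\circ\Pi Z\Pi]\le\beta$.
- Zero the diagonal.
- Zero the row and column of each vertex where $P_01>2D$. At these vertices $P_01\le2|(P_0-A)1|$.

Thus $[|P_0-P|]=O(\beta)$ and $\|P_0-P\|_2=O(\sqrt\beta)$, with constants depending only on $D$.

Now let $\Phi$ grow and $\beta$ shrink slowly with $n$. Lemmas 9 and 6(b) show that $\mathcal G(P)$ is faithful. Also $\limsup Ov(P)\le s$, so the lower bound gives $Ov(P)\to s$.

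*Aligned overlap.* Fix $\beta>0$. Consider a tree on $k\ge\beta d$ vertices, with an injective placement in each of two independent samples. There are at most $4^k$ tree shapes. For each shape, the probabilities that the tree is present in both samples sum, over placements, to at most $n^2(2Dd)^{2k}$.

Given that it is present, the other common edges on these $k$ vertices are independent, with total mean at most $Dkd$. They exceed their mean by $\beta kd$ with probability at most $e^{-ckd}$, where $c=c(\beta,D)>0$. When $d^2/\log n\to\infty$,
$$\sum_{k\ge\beta d}n^2(4Dd)^{2k}e^{-ckd}\to0.$$
So with high probability, under every alignment $\pi$, every component of the common graph with at least $\beta d$ vertices obeys this bound. Smaller components hold at most $\beta nd$ edges in total. The number of common edges is thus at most
$$\sum_{x<y}P_{xy}P_{\pi(x)\pi(y)}+2\beta nd+n\le\sum_{x<y}P_{xy}^2+2\beta nd+n.$$
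The exceptional event is negligible because $|E(H)|/(nd)$ has bounded second moment. Since $Ov^*\ge Ov$, we conclude that $Ov^*\to s$. ∎

### 3.2 A Dependent Model

The dependent model makes a single shared random choice: the scale at which to imitate the target.

**Theorem 2 (Upper Bound).** *$\mathrm{Opt}\le\sqrt{sh}$. If $s=1$, then $\mathrm{Opt}\le h$.*

*Proof.* If $N$ is bounded, then $h=s$ and Theorem 1 applies. Assume $N\to\infty$.

Let $G_a$ be a fixed member of the target sequence, with parameters $d_a$ and $N_a$. Replace each vertex by $\lfloor d/d_a\rfloor$ twins. Take as many disjoint copies of the result as fit in $n$ vertices, and pad with isolated vertices. Call this graph $H_a$.

As $n\to\infty$, its densities tend to those of $G_a$. Any matrix on $G_a$ lifts to $H_a$ in the same way, with its norms preserved in the limit. Let $\hat A_a$ and $\hat L_a$ be the lifts of $A$ and $L_j$.

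Align $H_a$ with $H_b$ arbitrarily. We take limits in the order $n\to\infty$, $b\to\infty$, $a\to\infty$, and all estimates are uniform over alignments. Write
$$\langle\hat A_a,\hat A_b\rangle=\langle\hat A_a,\hat A_b-\hat L_b\rangle+\langle\hat A_a-\hat L_a,\hat L_b\rangle+\langle\hat L_a,\hat L_b\rangle.$$
The norm $\|\hat A_a\|_*$ is bounded for fixed $a$, and $\|\hat L_b\|_*$ is bounded uniformly in $b$. By Lemma 5(b), each of the first two terms is at most $\beta_j$ in the limit.

The copies in $H_a$ form a family $\mathcal S$ of sets of mass at most $N_a$, and $\hat L_a$ is supported within them. So the third term is at most $\|\hat L_a\|_2\|(\hat L_b)_{\mathcal S}\|_2$.

To bound the last factor, pick a random copy in $H_b$ and an independent random twin of each vertex of $G_b$. Then $\mathcal S$ induces a random partition $\mathcal S'$ of $G_b$, and
$$\mathbb E\|(L_j)_{\mathcal S'}\|_2^2=\|(\hat L_b)_{\mathcal S}\|_2^2+O(1/d_b)+o(1).$$
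Condition on the twins chosen for two vertices that share a part. The expected mass of this part in $G_b$ is at most $N_a+1$. By Markov's inequality, breaking all parts of mass above $K$ into singletons costs at most $(N_a+1)/K$ in expectation. Lemma 5(c), followed by $K\to\infty$, bounds $\|(\hat L_b)_{\mathcal S}\|_2$ by $\sqrt h+\beta_j$ in the limit.

Letting $j\to\infty$ shows that the iterated upper limit of $\mathrm{com}(H_a,H_b)$ is at most $\sqrt{sh}$. If $s=1$, then $\lim\|A-L_j\|_2=\beta_j$. Since $\hat A_b$ is binary, $\langle\hat A_a,\hat A_b\rangle\le\|(\hat A_b)_{\mathcal S}\|_2^2$, and the bound improves to $h$.

Choose large, rapidly increasing indices $a_1<\dots<a_k$, and output a uniformly random $H_{a_i}$. Two samples choose the same index with probability $1/k$. Otherwise the preceding bound applies, up to an arbitrarily small error. Letting $k$ and $a_1$ tend to infinity slowly with $n$ gives a faithful model with the required overlap. ∎

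The bounds on $s-\mathrm{Opt}$ in Theorem 2 follow from $\sqrt{sh}\le(s+h)/2$ and $2s-h\ge s$.

*Proof of Corollary 3.* By Theorem 2, we must show that separability is equivalent to $h=s$. Write $M^\times=M-M_{\mathcal S}$. Degenerate closed 4-walks are negligible, so separability says that $\|A^\times\|_4$ can be made arbitrarily small.

Suppose $h=s$. By Lemma 5(c), we can make $\|L_j^\times\|_2^2=\|L_j\|_2^2-\|(L_j)_{\mathcal S}\|_2^2$ small, with $j$ large. Then $\|A^\times\|_\flat$ is small by Lemma 5(b). By (1), $\|A^\times\|_4^4=\langle A^\times,(A^\times)^3\rangle\le D^2\|A^\times\|_\flat$.

Conversely, Lemma 5(b) gives $\|L_j^\times\|_2^2\le\langle L_j,A^\times\rangle+\beta_j+o(1)$. For fixed $j$, separability and (1) make the inner product arbitrarily small. Thus $s_j-\beta_j\le(\sqrt h+\beta_j)^2$, and $s\le h$. ∎

### 3.3 Overlapping Communities

*Proof of Theorem 4.* Both targets have vertex set $\{1,\dots,rm\}^r$, with $m\to\infty$. In $G$, join distinct $x,y$ if $x_i\equiv y_i\pmod m$ for some $i$. In $G'$, join them if $x_i=y_k$ for some $i,k$.

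Each graph is a union of $rm$ cliques with $(1+o(1))n/m$ vertices. Two cliques share $O(n/m^2)$ vertices. Every vertex lies in at most $r$ cliques, and almost every vertex lies in exactly $r$. So both graphs have $d\sim rn/m$.

The sum of $1_C1_C^\top$ over the cliques is factorable and is within $o(1)$ of the adjacency matrix in $\|\cdot\|_2$. By (2), both targets have $s=1$. Their community weights $h,h'$ are therefore the limiting maximum fractions of edges inside parts.

The two targets have the same limiting densities. To see this, place $F$ along a spanning tree, sending each vertex to a random neighbor of its parent. Up to an error of probability $o(1)$, each step chooses one of the parent's $r$ cliques uniformly, and the new vertex's other $r-1$ cliques have not been seen before. These choices determine all adjacencies, in the same way in both graphs. So the targets have the same faithful models and the same $\mathrm{Opt}$.

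Partitioning $G$ by $x_1\bmod m$ gives $h\ge1/r$.

For a $K$-partition of $G'$, the fraction of edges inside parts is
$$\frac1{rm}\sum_{C,S}a(C,S)^2+o(1),\qquad a(C,S)=\frac{|C\cap S|}{|C|}.$$
Dropping the terms with $a(C,S)<\delta$ costs at most $\delta$. Each part then involves a bounded number of cliques. Removing its vertices that lie in two of these cliques changes the expression by $o(1)$. Every vertex is now counted for at most one clique.

Put $a_C=\sum_Sa(C,S)$, using these reduced counts. Any fraction $t$ of the cliques covers a fraction $1-(1-t)^r$ of the vertices. For such a set of cliques,
$$\frac1{rm}\sum_Ca_C\le(1+o(1))\int_0^t(1-u)^{r-1}du.$$
By weak majorization, the mean of $a_C^2$ is at most $\int_0^1(1-u)^{2r-2}du+o(1)$. Hence $h'\le1/(2r-1)$. Theorem 2 now gives
$$\frac1{2r-1}\le\frac h{2-h}\le\mathrm{Opt}\le h'\le\frac1{2r-1},$$
so equality holds throughout. ∎

## 4 Conclusion

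The overlap that an edge independent model needs in order to match a network's subgraph densities is given by the network's spectrum. Dependence can reduce it exactly when some spectral weight escapes every partition into small communities. Up to a factor of two, the reduction equals the weight that escapes.

Several questions remain. Our results require $d\to\infty$, give no convergence rates, and match densities only up to additive $o(1)$. They do not address global statistics such as path lengths. Finally, Theorem 4 shows that $s$ and $h$ do not determine $\mathrm{Opt}$: with $s=1$ and $h=1/3$, both $1/5$ and $1/3$ occur. An exact formula for inseparable targets would need a finer invariant.

## Appendix A: Heavy-Tailed Degrees

Replace the maximum degree bound by the assumption that $\deg(x)/d$, for a uniformly random vertex $x$, is uniformly integrable. This includes power laws with exponent above $2$.

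Ordinary densities may now diverge. We instead give each homomorphism the weight $\prod_{v\in V(F)}\psi_v(\deg(x_v)/d)$, where the $\psi_v$ are continuous with compact support in $[0,\infty)$. Faithfulness now refers to these weighted densities and to the volume.

**Theorem 11.** *Theorem 1 and the bounds $sh/(2s-h)\le\mathrm{Opt}\le\sqrt{sh}$ hold in this setting.*

*Proof.* Let $H^R$ be $H$ with all edges at vertices of degree above $Rd$ deleted. Let $R\to\infty$ through a countable set that avoids the atoms of the limiting degree distribution. As before, we work along a subsequence on which all limits exist. Each $G^R$ with $R$ large is a target in the original sense, with average degree $(1-o_R(1))d$.

First, $s(G^R)\to s$ and $h(G^R)\to h$. Indeed, soft thresholding of the eigenvalues at $\varepsilon$ is 1-Lipschitz in $\|\cdot\|_2$. Its squared distance from hard thresholding is at most
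$$\varepsilon+\frac1N\sum_{\varepsilon<|\lambda_i|\le\sqrt\varepsilon}\lambda_i^2,$$
which vanishes as $n\to\infty$ and then $\varepsilon\to0$.

For the lower bounds, approximate the indicator of $[0,R]$ by continuous weights. This shows that if $H$ is faithful to $G$, then $H^R$ is faithful to $G^R$. Deleting edges cannot increase the number of common edges, so Section 2.2 applies. Section 2.1 also applies, with $U$ the set of vertices of expected degree at most $2Rd$ and actual degree at most $Rd$. With high probability, $H[U]$ differs from $H^R$ only in the edges at $o(n)$ vertices. Now let $R\to\infty$.

For the upper bounds, deleting $\delta nd$ edges changes any fixed weighted density by $o_\delta(1)$. This is because all but $O(\sqrt\delta\,n)$ degrees change by at most $\sqrt\delta\,d$, and each vertex lies in $O(d^{v(F)-1})$ homomorphisms of nonzero weight.

On replicas the weights are local functions. Hence, by Lemma 6(a) and fact 4, the models of Section 3 for $G^R$ have the limiting weighted densities of $G^R$. These tend to those of $G$ as $R\to\infty$. Letting $R$ grow slowly with $n$ completes the proof. ∎
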